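# Minimal Interpretations of Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piermont and Zuazo-Garin show that a reflexive and transitive preference over linguistic bets identifies a minimal subjective state-space, provided the agent distinguishes only finitely many contingencies. We replace this proviso with a necessary and sufficient condition. We also characterize when a state-space without superfluous states exists, and prove that it is then unique. Assuming only reflexivity and transitivity, we show that for any countable list of contingencies, a single state-space is minimal on every finite part of the list. The list can be replaced by the set of all contingencies if, up to equivalence, at most countably many pairs lack a subjective conjunction. Both countability bounds are sharp.

## 1 Introduction

An agent who misreads a decision problem may still act on a definite picture of it, and a modeler would like to recover that picture from her choices. Piermont and Zuazo-Garin (2026), henceforth PZ, show how to do so from bets on statements. A decision maker (DM) reveals that one contingency implies another when adding the first to a bet that already wins on the second leaves her indifferent. An *interpretation of uncertainty* (IOU) is a state-space together with a record of what is true in each state. It is *faithful* if it reproduces the revealed implications.

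PZ's main results show that a reflexive and transitive preference has a faithful IOU, and indeed a maximal one. If the DM distinguishes only finitely many contingencies, there is also a minimal one, whose states occur in every faithful IOU. It is this lower bound that tells the modeler which possibilities the DM *must* be entertaining. Without finiteness it can disappear, even for a fully rational agent.

**Example 1.** A DM bets on an infinite sequence of fair coin tosses and maximizes expected payoff. Each statement concerns finitely many tosses. As we verify below, any one state can be deleted from any faithful IOU without destroying faithfulness, so no minimal IOU exists.

Nor can the modeler restore finiteness by discarding statements. Suppose he keeps only "the first toss is heads" and "the second toss is heads." No remaining contingency implies both, and so the finite theory concludes that the DM regards two heads as impossible. □

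We study identification for arbitrary languages, maintaining reflexivity and transitivity throughout. The modeler retains all of the DM's preferences, but asks about an *agenda*, a set of contingencies of interest to him. Theorem 1 characterizes the combinations of truth values on an agenda that occur in every faithful IOU. It then shows that, for any countable agenda, one faithful IOU contains only these combinations on each finite part of the agenda. No further assumption is needed, and PZ's minimality result is a special case. If, up to equivalence, at most countably many pairs of contingencies lack a subjective conjunction, one IOU does this for all finite agendas at once. We call such an IOU *locally minimal*.

**Example 1** (continued). The coin bettor has a locally minimal IOU. On each finite agenda it contains exactly the combinations that have positive probability. For the first two tosses, it recovers the usual four states. □

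Theorem 2 returns to complete states. It gives a necessary and sufficient condition for a minimal IOU in PZ's sense. It also characterizes when there is a faithful IOU from which no state can be deleted, and shows that such an IOU is unique even when no minimal one exists. Theorem 3 shows that both countability bounds in Theorem 1 fail at the first uncountable cardinal.

Section 2 contains these results. Section 3 applies the method to set-consistency and to updating. Section 4 discusses earlier work, including the special cases that are classical in lattice theory. Proofs are in the Appendix.

## 2 Identifying Minimal Interpretations

**2.1 Subjective Implication.** We use PZ's model. A language $\mathcal L$ is a nonempty set of statements, and $\mathcal K$ is the set of its nonempty subsets, called *contingencies*. The bet $x_\Phi$ pays $x\ge0$ if some statement in $\Phi\in\mathcal K$ is true, and nothing otherwise. Given a preference $\succcurlyeq$ over bets, write $\Phi\Rightarrow\Psi$ if
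$$x_{\Psi\cup\Gamma}\sim x_{\Phi\cup\Psi\cup\Gamma}\qquad\text{for all }x\ge 0\text{ and }\Gamma\in\mathcal K.$$
A contingency is *null* if it implies every contingency.

**Definition 1** (Faithfulness). An IOU is a set $W$ with a map $t:\mathcal K\to2^W$. It is **faithful** if

- (F1) $t(\Phi)\subseteq t(\Psi)$ exactly when $\Phi\Rightarrow\Psi$;
- (F2) $t(\Phi)=\varnothing$ exactly when $\Phi$ is null;
- (F3) each $w\in t(\Phi)\cap t(\Psi)$ lies in $t(\Gamma)$ for some $\Gamma$ that implies both $\Phi$ and $\Psi$.

We allow $W=\varnothing$, which matters only if every contingency is null.

When $\succcurlyeq$ is reflexive and transitive, $\Rightarrow$ is a preorder in which $\Phi\cup\Psi$ is a least upper bound of $\Phi$ and $\Psi$ (PZ, Lemmas 11 and 12). Let $(S,\le)$ be the partially ordered set of its equivalence classes, with least upper bounds $a\vee b$. Put ${\uparrow}c=\{a\in S: c\le a\}$. A faithful $t$ is constant on classes, so we regard it as defined on $S$.

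An **agenda** is a set $A\subseteq S$. The **profile** of a state $w$ on $A$ is $\{a\in A:w\in t(a)\}$, and $W[A]$ is the set of profiles of states in $W$. One faithful IOU, $(W',t')$, *extends* another, $(W,t)$, if $W[S]\subseteq W'[S]$.

**Definition 2** (Minimality). A faithful IOU $(W,t)$ is **minimal on $A$** if $W[A]\subseteq W'[A]$ for every faithful $(W',t')$. It is **minimal** if it is minimal on $S$, and **locally minimal** if it is minimal on every finite agenda.

Minimality on $S$ is PZ's notion. Their Theorem 2 shows that a minimal IOU exists when $S$ is finite.

**2.2 Gaps and Forced Profiles.** States are needed to explain the implications that the DM does not perceive.

**Definition 3** (Gaps). A **gap** is a pair $g=(a,b)$ with $a\not\le b$. Its **witnesses** are the members of
$$E(g)=\{c\in S: c\le a,\ c\not\le b\}.$$
A gap $g'$ **refines** $g$ if $E(g')\subseteq E(g)$. A set $T\subseteq A$ is **forced on $A$** if there is a gap all of whose witnesses $c$ satisfy ${\uparrow}c\cap A=T$.

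A witness describes a way for $a$ to hold that does not commit the DM to $b$. The class $a$ is always one. A profile is forced when there is some gap whose witnesses all have exactly that profile as their consequences on the agenda. This is a property of the preference alone.

Let $M(A)$ be the set of profiles forced on $A$, and let
$$M^+(A)=\{\varnothing\}\cup\{{\uparrow}c\cap A: c\text{ is not null}\}.$$

**2.3 Identification.** Say that two classes **lack a conjunction** if they have a common lower bound in $S$ but no greatest one. One part of our main result uses the following condition.

(**CC**) – *Countably Many Missing Conjunctions.* At most countably many pairs of classes lack a conjunction.

**Theorem 1.** *Let $\succcurlyeq$ be reflexive and transitive. Then:*

1. *For any agenda $A$, a profile on $A$ occurs in every faithful IOU if and only if it is forced.*
2. *For any countable agenda $A$, there is a faithful IOU that is minimal on every finite subset of $A$.*
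3. *If **CC** holds, there is a locally minimal faithful IOU.*
4. *For any finite agenda $A$, a set $X$ equals $W[A]$ for some faithful IOU if and only if $M(A)\subseteq X\subseteq M^+(A)$.*

When $S$ is finite, part 2 with $A=S$ is PZ's minimality result. Part 4 says that their description of the identified set, as everything between a lower and an upper bound, holds on every finite agenda in every language. All locally minimal IOUs have the same profiles, $M(A)$, on each finite agenda $A$.

Condition **CC** holds whenever $S$ is countable. It also holds, in a language of any size, if $\Phi\Rightarrow\Psi$ whenever each statement in $\Phi$ implies $\Psi$. In that case, if two contingencies have a common lower bound, the set of all statements implying both is the greatest one. PZ's *articulate* preferences likewise have no missing conjunctions (their Lemma 13).

**Example 1** (continued). Statements are the subsets of $\{H,T\}^{\mathbb N}$ that depend on finitely many tosses. The bet $x_\Phi$ is worth $x\mu(\bigcup\Phi)$, where $\mu$ is the fair-coin measure. Thus $S$ consists of the open sets modulo $\mu$-null sets. Intersections are conjunctions, so **CC** holds.

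Fix a finite agenda $A$ and choose open representatives. The *cell* of $P\subseteq A$ is $\bigcap P\setminus\bigcup(A\setminus P)$. If it has positive measure, the gap $(\bigcap P,\bigcup(A\setminus P))$ forces $P$. Conversely, given a gap $(U,V)$, the cell of some $P$ meets $U\setminus V$ in positive measure. Then $U\cap\bigcap P$ is a witness whose consequences in $A$ are exactly $P$, so this gap forces no other profile. Hence the forced profiles are those of positive probability. □

**2.4 Uniqueness.** We now ask when complete states are identified. Call a class **elementary** if it is the only witness of some gap. Call a gap **indivisible** if any two gaps that refine it have a common witness.

(**EW**) – *Elementary Witnesses.* Every gap has an elementary witness.

(**IR**) – *Indivisible Refinements.* Every gap is refined by an indivisible gap.

Under **EW**, each failure of implication can be traced to a possibility that a single contingency describes completely. Under **IR**, the possibility may only be approached by ever more detailed descriptions. Call a faithful IOU **irredundant** if deleting any state, together with its duplicates, destroys faithfulness.

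**Theorem 2.** *Let $\succcurlyeq$ be reflexive and transitive. Then:*

1. *A minimal faithful IOU exists if and only if **EW** holds. Its profiles on $S$ are then the sets ${\uparrow}c$ with $c$ elementary.*
2. *An irredundant faithful IOU exists if and only if **IR** holds. It is then unique up to duplicating or relabeling states, it is locally minimal, and every locally minimal faithful IOU extends it.*

If $c$ is a minimal witness of $(a,b)$, then it is the only witness of $(c,b)$. So **EW** holds whenever $S$ has no infinite descending chain, and in particular when $S$ is finite.

Minimal IOUs are irredundant, and irredundant IOUs are locally minimal. The next two examples show that the three existence questions are different.

**Example 2.** A lottery has tickets $n\in\mathbb N$, each of positive probability, and the DM maximizes expected payoff. Each statement says that the winning ticket lies outside a given finite set. Then $S$ is the family of cofinite sets under inclusion.

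Every class is the union of two smaller ones, so none is elementary and there is no minimal IOU. However, the IOU whose states are the tickets is faithful. It is irredundant, because only ticket $n$ explains why $\mathbb N$ does not imply $\mathbb N\setminus\{n\}$. By Theorem 2, it is the only irredundant IOU. □

**Example 1** (continued). Given a gap $(U,V)$, choose disjoint cylinders $C_1,C_2$ that each meet $U\setminus V$ in positive measure. The gaps $(U\cap C_1,V)$ and $(U\cap C_2,V)$ refine $(U,V)$ and have no common witness. No gap is indivisible, so by Lemma 8 in the Appendix any one state of any faithful IOU can be deleted. □

**2.5 Limits of Identification.** One might hope to drop countability from Theorem 1, or to replace **CC** by a necessary and sufficient axiom in the style of **EW** and **IR**. Neither is possible. Recall that $L_{\infty\omega}$ is first-order logic enlarged by conjunctions and disjunctions of arbitrary size.

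**Theorem 3.** *There are reflexive and transitive preferences $\succcurlyeq_0$ and $\succcurlyeq_1$, on a countable language, such that:*

1. *$\succcurlyeq_0$ has countably many classes, and hence a locally minimal faithful IOU;*
2. *$\succcurlyeq_1$ has $\aleph_1$ classes and no locally minimal faithful IOU;*
3. *their ordered sets of classes satisfy the same sentences of $L_{\infty\omega}$.*

Thus Theorem 1(2) fails for an agenda of size $\aleph_1$, and Theorem 1(3) fails with $\aleph_1$ missing conjunctions. Moreover, no collection of $L_{\infty\omega}$ axioms on $(S,\le)$ characterizes the existence of a locally minimal IOU.

## 3 Set-Consistency and Updating

**3.1 Set-Consistency.** A faithful IOU is **set-consistent** if $t(x\vee y)=t(x)\cup t(y)$ for all $x,y\in S$. This amounts to local minimality together with one behavioral axiom.

(**RC**) – *Reasoning by Cases.* If $(a,b)$ is a gap and $a\le x\vee y$, then some witness of $(a,b)$ lies below $x$ or below $y$.

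**Theorem 4.** *Let $\succcurlyeq$ be reflexive and transitive. Then:*

1. *A faithful IOU in which every state makes some contingency true is set-consistent if and only if it is locally minimal and **RC** holds.*
2. *Under **CC**, a faithful set-consistent IOU exists if and only if **RC** holds. Without **CC**, **RC** is necessary but not sufficient.*

PZ's Theorem 4 obtains set-consistency from articulation. Among other things, articulation asks that each gap $(a,b)$ admit a non-null $c\le a$ having no non-null common lower bound with $b$. Their text describes articulation as equivalent to the existence of a set-consistent IOU, but it is only sufficient. For example, take an expected-payoff maximizer with two equally likely states and the statements $\varnothing$, $\{1\}$ and $\{1,2\}$. Her own model is faithful and set-consistent, yet the gap $(\{1,2\},\{1\})$ admits no such $c$.

**3.2 Event-Based Updating.** Let $\succcurlyeq^\circ$ be a later preference, with implication $\Rightarrow^\circ$. The pair $(\succcurlyeq,\succcurlyeq^\circ)$ is **event-based** if some IOU faithful to $\succcurlyeq$, restricted to a subset of its states, is faithful to $\succcurlyeq^\circ$. PZ's Theorem 5 shows that the following axioms are always necessary for this, and are sufficient when $S$ is finite.

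(**DC-A**) Every implication under $\Rightarrow$ also holds under $\Rightarrow^\circ$.

(**DC-B**) If $\Psi\Rightarrow^\circ\Gamma$, $\Psi\Rightarrow^\circ\Gamma'$ and $\Psi\not\Rightarrow^\circ\Lambda$, then some $\Psi'$ satisfies $\Psi'\Rightarrow^\circ\Psi$, $\Psi'\Rightarrow\Gamma$, $\Psi'\Rightarrow\Gamma'$ and $\Psi'\not\Rightarrow^\circ\Lambda$.

**Theorem 5.** *Let $\succcurlyeq$ and $\succcurlyeq^\circ$ be reflexive and transitive, and let $\succcurlyeq$ satisfy **CC**. Then the pair is event-based if and only if it satisfies **DC-A** and **DC-B**.*

## 4 Relation to the Literature

The model and the use of filters as states are due to PZ, whose Theorem 2 is the closest result to ours. Lipman (1999) and Blume, Easley and Halpern (2021) also construct state-spaces for agents whose reasoning may differ from the modeler's. Kreps (1979) and Dekel, Lipman and Rustichini (2001) study the existence and uniqueness of subjective states using preferences over menus.

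The closest mathematical precedent is the theory of Hofmann and Lawson (1976); see Gierz et al. (2003, Section V-2). In a continuous lattice, the closure of the irreducible elements other than the top is the smallest closed order-generating set. When $S$ is a lattice, Theorem 1(3) can be deduced by applying this to its lattice of filters. That argument relies on compactness, which can fail when conjunctions are missing. The irreducible filters can then give the wrong answer even for countable $S$, as we show after the proof of Theorem 3. Poncet (2025) extends generation by irreducibles to posets without meets. Our question is whether a separating family can be chosen minimally.

In place of compactness we use the descending-sequence method of Rasiowa and Sikorski (1950). A similar contrast between countable and uncountable presentations is familiar in formal topology (Fourman and Grayson, 1982). The counterexample in Theorem 3 adapts the standard device, from forcing and point-free topology, of approximating an impossible injection by finite ones. Egrot (2017) proves non-axiomatizability results for other set representations of posets.

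Elementary classes are the completely join-irreducible elements of $S$, and **EW** says that they are join-dense. This condition is classical (Büchi, 1952; Erné, Šešelja and Tepavčević, 2003), and Theorem 2(1) identifies it as the exact hypothesis for PZ's conclusion. The uniqueness in Theorem 2(2) is related to Thron's (1962) theorem that a $T_D$ space is determined by its lattice of open sets, and to Olberding's (2015) results on irredundant representations in spectral spaces. We assume no meets, distributivity or compactness. Finally, for lattices **RC** is distributivity, and Theorem 4(2) reduces to the Birkhoff–Stone representation. Bice and Kubiś (2020) study union-closed bases under compactness assumptions.

## A Proofs

**A.1 Preliminaries: Filters and Gaps.** A *filter* is a nonempty upward-closed set $F\subseteq S$ in which any two elements have a common lower bound belonging to $F$. It is *proper* if it contains no null class, and *prime* if $x\vee y\in F$ implies $x\in F$ or $y\in F$.

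A set $F$ *separates* the gap $(a,b)$ if $a\in F$ and $b\notin F$. A filter that separates a gap is proper. Call $F$ *locally forced* if $F\cap A$ is forced on $A$ for every finite $A$. Note that if $c\in E(a,b)$, then $(c,b)$ refines $(a,b)$ and ${\uparrow}c$ separates $(a,b)$.

Any family $W$ of subsets of $S$ is an IOU, with $t(a)=\{F\in W:a\in F\}$. Every faithful IOU has this form up to duplicating and relabeling states, and extension is then inclusion. We work with such families from now on.

**Lemma 6.** *A family is faithful if and only if each member is empty or a proper filter, and each gap is separated by some member.*

*Proof.* One direction of (F1) says that members are upward closed, and the other says that gaps are separated. (F3) says that members are downward directed. Given (F1), $t(a)=\varnothing$ already implies that $a$ is null, so (F2) says that no member contains a null class. ∎

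**Lemma 7.** *Let the filter $F$ separate the gap $g$. Then (i) every finite subset of $F$ has a lower bound in $F\cap E(g)$, and (ii) $F$ separates every gap that $g$ refines.*

*Proof.* Write $g=(c,d)$. For (i), choose $e\in F$ below $c$ and below the finite set. Since $d\notin F$, we have $e\not\le d$.

For (ii), let $g$ refine $(a,b)$. Then $c\in E(a,b)$, so $a\in F$. If $b\in F$, part (i) gives a witness of $g$ below $b$, contradicting $E(g)\subseteq E(a,b)$. ∎

For a gap $g$, put $F_g=\bigcup_{e\in E(g)}{\uparrow}e$. By Lemma 7(i), every filter separating $g$ is contained in $F_g$.

**Lemma 8.** *(i) If $g$ is indivisible, then $F_g$ is a locally forced filter separating $g$, and it is the only one. (ii) If $F$ is the only member of a faithful family that separates $g$, then $g$ is indivisible and $F=F_g$.*

*Proof.* Write $g=(c,d)$.

(i) For $e,e'\in E(g)$, the gaps $(e,d)$ and $(e',d)$ refine $g$ and so share a witness. Hence $E(g)$ is downward directed and $F_g$ is a filter. It contains $c$ and omits $d$.

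Given a finite $A$, choose $e\in E(g)$ below $F_g\cap A$. Each witness $u$ of $(e,d)$ belongs to $F_g$ and lies below $e$, so ${\uparrow}u\cap A=F_g\cap A$. Thus $F_g$ is locally forced.

Let $G$ be any locally forced filter separating $g$, so that $G\subseteq F_g$. Suppose some $e\in E(g)$ is not in $G$. Then $G\cap\{c,d,e\}=\{c\}$ is forced by some gap $g'$. Every witness of $g'$ lies below $c$ and below neither $d$ nor $e$. So $g'$ and $(e,d)$ refine $g$ and share no witness, a contradiction. Hence $E(g)\subseteq G$ and $G=F_g$.

(ii) Each refinement of $g$ is separated by a member of the family, and by Lemma 7(ii) that member is $F$. If $(c_1,d_1)$ and $(c_2,d_2)$ refine $g$, any element of $F$ below $c_1$ and $c_2$ is therefore a common witness. So $g$ is indivisible. Also, $F$ separates $(e,d)$ for every $e\in E(g)$. Hence $E(g)\subseteq F$ and $F=F_g$. ∎

**A.2 Properties of Implication.**

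**Lemma 9.** *Under **RC**, every locally forced filter is prime.*

*Proof.* Suppose such a filter contains $x\vee y$ but neither $x$ nor $y$. Let $(a,b)$ force its profile on $\{x,y,x\vee y\}$. Then $a\le x\vee y$, but no witness of $(a,b)$ lies below $x$ or $y$. This contradicts **RC**. ∎

**Lemma 10.** *Let $Q$ be a join-semilattice with a least and a greatest element, and with $|Q|\le2^{\aleph_0}$. Then $Q$ is isomorphic to the ordered set of classes of a reflexive and transitive preference on a countable language.*

*Proof.* Let $\mathcal L$ be the set of finite binary strings. Assign distinct infinite binary sequences to the elements $q\in Q$, and let $B_q\subseteq\mathcal L$ be the set of initial segments of the sequence assigned to $q$. These sets are infinite and have pairwise finite intersections.

Call $\Phi$ *small* if all but finitely many of its elements lie in a finite union of sets $B_q$. For small $\Phi$, put
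$$h(\Phi)=\bigvee\{q:\Phi\cap B_q\text{ is infinite}\}.$$
This is a finite join, and the empty join is the least element. For all other $\Phi$, let $h(\Phi)$ be the greatest element.

A union of two sets is small exactly when both are, so $h(\Phi\cup\Psi)=h(\Phi)\vee h(\Psi)$. Also $h(B_q)=q$, so $h$ is onto.

Define $x_\Phi\succcurlyeq y_\Psi$ if $x\ge y$ and $h(\Phi)\ge h(\Psi)$. This is reflexive and transitive. If $h(\Phi)\le h(\Psi)$, then $\Phi\Rightarrow\Psi$. The converse follows by taking $\Gamma=\Psi$ in the definition of implication. So $h$ induces the required isomorphism. ∎

**Proof of Theorem 1.** (1) Let $g=(a,b)$ force $T$ on $A$. Any faithful family has a member $F$ separating $g$, and $T={\uparrow}a\cap A\subseteq F$. If $x\in F\cap A$, Lemma 7(i) gives a witness of $g$ below $x$, so $x\in T$. Hence $F\cap A=T$.

If $T$ is not forced, choose for each gap a witness $c$ with ${\uparrow}c\cap A\ne T$. By Lemma 6, the chosen filters ${\uparrow}c$ form a faithful family, and $T$ does not occur in it.

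It follows that a faithful family is minimal on $A$ exactly when all its profiles on $A$ are forced. In particular, it is locally minimal exactly when all its members are locally forced.

(2) We may assume $A\neq\varnothing$. Write $A=\{x_1,x_2,\dots\}$, allowing repetitions, and fix a gap $(a,b)$. Set $c_0=a$. If $(c_{n-1},b)$ has a witness below $x_n$, let $c_n$ be one. Otherwise let $c_n=c_{n-1}$. The sequence is decreasing and no term lies below $b$, so $F=\bigcup_n{\uparrow}c_n$ is a filter separating $(a,b)$.

Fix $i\le n$ and a witness $u$ of $(c_n,b)$.

- If the first case occurred at step $i$, then $u\le x_i$ and $x_i\in F$.
- Otherwise, no witness of $(c_{i-1},b)$ lies below $x_i$. These witnesses include $u$ and every $c_m$ with $m\ge i-1$. Hence $u\not\le x_i$ and $x_i\notin F$.

So $(c_n,b)$ forces the profile of $F$ on $\{x_1,\dots,x_n\}$, and on each subset of it. Taking one such $F$ for every gap gives the required family.

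(3) It suffices to find a locally forced filter separating a given gap $(a,b)$. List the pairs that lack a conjunction as $(x_n,y_n)$, $n\ge1$, allowing repetitions. Set $c_0=a$. If $(c_{n-1},b)$ has a witness below both $x_n$ and $y_n$, let $c_n$ be one. Otherwise let $c_n=c_{n-1}$. If there are no such pairs, let every $c_n$ equal $a$.

Call $U\subseteq S$ *admissible* if each finite subset of $U$ has a lower bound in $S$ that is not below $b$. The set $\{c_0,c_1,\dots\}$ is admissible, and so is the union of any chain of admissible sets. By Zorn's lemma, there is a maximal admissible set $F$ containing every $c_n$. It contains $a$ and omits $b$. It is upward closed, since the upward closure of an admissible set is admissible.

To see that $F$ is a filter, take $x,y\in F$. By admissibility they have a common lower bound in $S$.

- Suppose they have a greatest one, $m$. For finite $U\subseteq F$, every lower bound of $U\cup\{x,y\}$ is a lower bound of $U\cup\{m\}$. So $F\cup\{m\}$ is admissible, and $m\in F$.
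- Otherwise $\{x,y\}=\{x_n,y_n\}$ for some $n$. Admissibility of $\{c_{n-1},x,y\}$ shows that the first case occurred at step $n$. Thus $c_n\in F$ lies below $x$ and $y$.

Finally, let $A$ be finite. For each $x\in A\setminus F$, maximality gives a finite $U_x\subseteq F$ such that every lower bound of $U_x\cup\{x\}$ lies below $b$. Choose $c\in F$ below $F\cap A$ and below all the sets $U_x$. Then $(c,b)$ is a gap. Each of its witnesses lies below every element of $F\cap A$ and below no element of $A\setminus F$. So $F$ is locally forced.

(4) Let $W$ be faithful. Part (1) gives $M(A)\subseteq W[A]$. If $F\in W$ is nonempty, choose $c\in F$ below $F\cap A$. Then $c$ is not null and $F\cap A={\uparrow}c\cap A$. Hence $W[A]\subseteq M^+(A)$.

Conversely, parts (1) and (2) give a faithful $W$ with $W[A]=M(A)$. By Lemma 6, it remains faithful when we add the empty set or any filters ${\uparrow}c$ with $c$ not null. This yields every $X$ between $M(A)$ and $M^+(A)$. ∎

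**Proof of Theorem 2.** (1) Distinct classes $c$ have distinct sets ${\uparrow}c$. So a gap forces a profile on $S$ exactly when it has a single witness. By Theorem 1(1), the intersection of all faithful families is therefore $\{{\uparrow}c:c\text{ is elementary}\}$. A minimal IOU exists exactly when this intersection is itself faithful. By Lemma 6, that is **EW**.

(2) By Lemma 6, a faithful family is irredundant exactly when each member is the only one separating some gap. Put
$$W^*=\{F_g:g\text{ is indivisible}\}.$$
By Lemma 8(i), its members are locally forced filters, and every locally minimal faithful family contains $W^*$.

Assume **IR**. Lemmas 6, 7(ii) and 8(i) show that $W^*$ is faithful, and hence locally minimal. It is irredundant, because $F_g$ is its only member separating the indivisible gap $g$.

Conversely, let $W$ be irredundant. Lemma 8(ii) gives $W\subseteq W^*$. So $W$ is locally minimal, and therefore $W=W^*$. This proves uniqueness.

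It remains to derive **IR** from the existence of $W$. Take a gap $(a,b)$ and a member $F\in W$ separating it. By Lemma 8(ii), $F=F_g$ for some indivisible $g=(c,d)$. Choose $e\in F$ below $a$ and $c$. Then $(e,d)$ refines $g$, and so is indivisible. Its witnesses lie below $a$. They also belong to $E(g)\subseteq F$, so none lies below $b$. Thus $(e,d)$ refines $(a,b)$. ∎

**Proof of Theorem 3.** *Step 1: the construction.* Fix an infinite set $I$ of balls. Let $\Omega$ be the set of pairs $(s,f)$, where $s:I\to\{1,2,3\}$ colors the balls and $f$ is an injection from a finite subset of $I$ into $\mathbb N$, which numbers some of them. The *basic sets* are
$$H_{i,k}=\{(s,f):s(i)\ne k\}\qquad(i\in I,\ k\in\{1,2,3\})$$
and the *reports*
$$R(J,\sigma,\nu)=\{(s,f):s\text{ extends }\sigma\text{ and }f\text{ extends }\nu\}.$$
Here $J\subseteq I$ is finite, $\sigma:J\to\{1,2,3\}$, and $\nu:J\to\mathbb N$ is injective. Reports are nonempty, and the report with $J=\varnothing$ is $\Omega$.

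Let $S_I$ be the family of finite unions of basic sets, including $\varnothing$, ordered by inclusion. Then $|S_I|=|I|$. By Lemma 10, there are preferences $\succcurlyeq_0$ and $\succcurlyeq_1$ on a countable language that realize $S_I$ for $I=\mathbb N$ and for $|I|=\aleph_1$, respectively. Claim (1) follows from Theorem 1(3).

*Step 2: $S_I$ satisfies **RC**.* Let $(a,b)$ be a gap with $a\subseteq x\cup y$. Choose $(s,f)\in a\setminus b$, and assume without loss of generality that $(s,f)\in x$. Write $a$, $b$ and $x$ as finite unions of basic sets. Let $J$ be a finite set containing the domain of $f$ and every ball these basic sets mention. Extend $f$ to an injection $\nu:J\to\mathbb N$, using as new values only numbers that these basic sets do not mention. Put $R=R(J,s|_J,\nu)$.

If one of these basic sets contains $(s,f)$, it contains $R$. If it does not, then some ball has the wrong color, has the wrong number, or lacks a required number. In the first two cases the same is true throughout $R$. In the third, $\nu$ gives that ball a wrong number. So the basic set is disjoint from $R$.

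It follows that $R\subseteq a\cap x$ and $R\cap b=\varnothing$. Thus $R$ is a witness of $(a,b)$ below $x$.

*Step 3: a proper prime filter $F$ of $S_I$ yields an injection $I\to\mathbb N$.* Fix a ball $i$. Any two of $H_{i,1},H_{i,2},H_{i,3}$ have union $\Omega\in F$, so $F$ contains at least two of them. It therefore contains a nonempty set on which the color of $i$ is constant. By primeness, it contains a basic set with this property. Such a basic set must be a report that mentions $i$. Choose one, and let $n(i)$ be the number it assigns to $i$.

If $i\ne j$ and $n(i)=n(j)$, the two chosen reports are disjoint. Their only common lower bound is $\varnothing$, which is not in $F$. So $n$ is injective.

Suppose $\succcurlyeq_1$ had a locally minimal faithful family. A member separating $(\Omega,\varnothing)$ would be a proper prime filter, by Step 2 and Lemma 9. This is impossible when $I$ is uncountable, which proves (2).

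*Step 4: the two orders satisfy the same sentences.* For finite $J\subseteq I$, let $S_I(J)$ consist of the elements that can be written using only balls in $J$. Membership in such a set depends only on the colors and numbers of these balls. Moreover, every coloring of $J$ occurs in $\Omega$ together with every partial injective numbering of $J$. So inclusions between such sets do not depend on $I$.

Consequently, a bijection between finite sets $J\subseteq I$ and $J'\subseteq I'$ induces an order isomorphism $S_I(J)\to S_{I'}(J')$. Since $I$ and $I'$ are infinite, the bijection can be extended so that the induced isomorphism includes any given element on either side. These isomorphisms thus form a back-and-forth system. Structures related by such a system satisfy the same $L_{\infty\omega}$ sentences (Karp, 1965). This proves (3). ∎

*Remark.* Although $\succcurlyeq_0$ has a locally minimal IOU, its irreducible filters do not form one. (A proper filter is irreducible if it is not the intersection of two strictly larger proper filters.) Take $\mathbb N=\{0,1,\dots\}$, and let $R_n$ be the report giving each ball $i\in\{1,\dots,n\}$ color $1$ and number $i-1$. By Zorn's lemma, some maximal proper filter $F$ contains every $R_n$, and it is irreducible by maximality. If $F$ were prime, Step 3 would give a report in $F$ assigning some number $m$ to ball $0$. That report is disjoint from $R_{m+1}$, a contradiction. By Lemma 9, $F$ is not locally forced.

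**Proof of Theorem 4.** (1) A faithful family without an empty member is set-consistent exactly when all its members are prime. The "if" direction is therefore Lemma 9.

Conversely, suppose all members are prime. Let $(a,b)$ be a gap with $a\le x\vee y$. A member separating it contains $x$ or $y$, and Lemma 7(i) supplies the witness required by **RC**.

Now take a member $F$ and a finite agenda $A$, and choose $c\in F$ below $F\cap A$. If $A\setminus F\neq\varnothing$, put $d=\bigvee(A\setminus F)$, which is not in $F$ by primeness. Otherwise, choose any $d$ with $c\not\le d$, which is possible because $c$ is not null. In either case $(c,d)$ is a gap that forces $F\cap A$. So the family is locally minimal.

(2) Deleting an empty member preserves faithfulness and set-consistency, so **RC** is always necessary by part (1). Under **CC** it is sufficient, by part (1) and Theorem 1(3). Finally, $\succcurlyeq_1$ satisfies **RC** and has no locally minimal faithful IOU. By part (1), it has no set-consistent one. ∎

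**Proof of Theorem 5.** Necessity is part of PZ's Theorem 5. For sufficiency, **DC-A** lets us regard $\Rightarrow^\circ$ as a preorder $\le^\circ$ on $S$ that contains $\le$.

We first observe that if $m$ is the greatest $\le$-lower bound of $x$ and $y$, and $c\le^\circ x,y$, then $c\le^\circ m$. Otherwise **DC-B** gives $c'\le x,y$ with $c'\not\le^\circ m$, although $c'\le m$.

Fix $a\not\le^\circ b$. List the pairs lacking a conjunction as $(x_n,y_n)$, with each pair appearing infinitely often. Set $c_0=a$. If $c_{n-1}\le^\circ x_n,y_n$, use **DC-B** to choose $c_n\le^\circ c_{n-1}$ with $c_n\le x_n,y_n$ and $c_n\not\le^\circ b$. Otherwise, or if there are no such pairs, let $c_n=c_{n-1}$. Put
$$F=\{x\in S:c_n\le^\circ x\text{ for some }n\}.$$
This is a filter for $\le^\circ$ that contains $a$ and omits $b$. It is also upward closed for $\le$.

Take $x,y\in F$. For all large $n$ we have $c_n\le^\circ x,y$ and $c_n\not\le^\circ b$, so by **DC-B**, $x$ and $y$ have a common $\le$-lower bound. If they have a greatest one, it lies in $F$ by the observation above. If not, the pair is listed at arbitrarily late steps, and so $c_k\le x,y$ for some $k$. Hence $F$ is a proper filter for both relations.

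Let $W$ be the family of all proper filters of $(S,\le)$, and let $W^\circ\subseteq W$ consist of one such $F$ for each pair $a\not\le^\circ b$. By Lemma 6, applied to each preference, $W$ is faithful to $\succcurlyeq$ and $W^\circ$ is faithful to $\succcurlyeq^\circ$. ∎
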